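\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\D}{\mathcal D}
\newcommand{\X}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dd}{\mathsf d}
\newcommand{\uD}{\underline\Delta}

\begin{document}
\title{The Sample Complexity of the Cross-Validation Standard Error under Mean-Square Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a stable learning algorithm, the cross-validation (CV) risk estimate is asymptotically normal about the expected risk. Using this fact requires an estimate of the asymptotic variance. \citet{lei} obtains one from auxiliary observations, under either of two extra stability assumptions. We show that these assumptions reflect an information-theoretic barrier.

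Suppose the algorithm is trained on $n$ points and $n+a$ i.i.d.\ observations are available, where $2\le a\le n$. Let the first- and second-order perturb-one differences of the loss have $L_2$-norms at most $\epsilon/\sqrt n$ and $\eta/n$, and put $\Delta=\min\{\epsilon\sqrt{n/a},\eta\}$. We study a class of problems that satisfy the conditions of the central limit theorem, with an influence function of variance at least one and kurtosis at most $\kappa$, where $4\le\kappa=o(n)$. No relation between different training sizes is assumed. A jackknife estimates the variance consistently if $\Delta\to0$, and no estimator does so throughout the class unless $\Delta/\log^2(e+a/\kappa)\to0$. The threshold is therefore exact when $a=O(\kappa)$, and exact up to a squared logarithm when the kurtosis is bounded. If the last ratio diverges, uniformly valid confidence intervals must be longer, in the worst case, than the central limit theorem suggests, by a factor of at least that order.

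The lower bounds hold for one explicit algorithm, with an unbounded loss, that is completely known to the statistician.
\end{abstract}

\section{Introduction}

A cross-validated risk is most useful when it comes with an error bar. If the target is the expected risk of a learning algorithm, the error bar must account for two uses of each observation: once to evaluate a fitted model, and many times to fit the others. The first effect is visible in the held-out losses. The second is a change of order $1/n$ in the risk of a fitted model, and it must be measured with whatever observations are left after fitting. This article asks how many such observations are needed.

\subsection{Variance Estimation for CV: A Brief History}

\citet{bengio} showed that the variance of $K$-fold CV has no universally unbiased estimator. That result leaves room for consistent estimation, and stability has been the main route to it. \citet{bayle} and \citet{austern} proved central limit theorems (CLTs) centered at the average risk of the fitted models, with consistent variance estimates. \citet{austern} also proved a CLT centered at the expected risk. For this deterministic centering, their variance estimate refits the algorithm at half the sample size, and relies on the variance components converging as $n$ grows. \citet{kissel} instead use a hold-out sample.

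\citet[Theorem~4.7]{lei} proves the deterministic centering CLT from only first-order stability of the loss, second-order stability of the risk, and a Lindeberg condition. He then asks how many auxiliary observations suffice to estimate its variance. His Theorem~4.9 shows that, for bounded kurtosis, any diverging number will do, but under an assumption that the CLT does not need. His Assumption~4.8 requires either (a) that the first-order stability be better by a factor $\sqrt K$, or (b) that the loss be stable to second order. One might suspect that this assumption comes from the particular estimator or from its analysis.

\subsection{Stability and the Number of Spare Observations}

Let $n$ be the training size, and let $a$ be the number of \emph{spare} observations: one test fold together with any auxiliary data. Normalize the asymptotic variance to be at least one. Suppose the first- and second-order $L_2$ stabilities of the loss are at most $\epsilon/\sqrt n$ and $\eta/n$, and the influence function has kurtosis at most $\kappa$. Two quantities govern our results:
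\begin{equation}\label{eq:Delta}
\Delta=\min\Big\{\epsilon\sqrt{n/a},\ \eta\Big\},\qquad
\uD=\frac{\Delta}{\log^2(e+a/\kappa)}\,.
\end{equation}
For $K$-fold CV without auxiliary data we have $n/a=K-1$. The two entries of the minimum are then the quantities that parts (a) and (b) of Lei's assumption require to vanish.

For $2\le a\le n$, $\epsilon\to0$ and $4\le\kappa=o(n)$, we prove the following over the class in Definition~\ref{def:class}, all of whose members satisfy the CLT.
\begin{enumerate}
\item The variance can be estimated consistently if $\Delta\to0$, and it cannot unless $\uD\to0$ (Theorem~\ref{thm:threshold}). When $a=O(\kappa)$, the condition $\Delta\to0$ is necessary and sufficient.
\item Under the conditions of the CLT alone, $o(n)$ spare observations do not suffice. Even with kurtosis at most $4$, $o(n/\log^4n)$ do not suffice (Remark~\ref{rem:clt}).
\item There is a uniformly valid interval for the expected risk of length $O((\tau+\Delta)/\sqrt n)$, where $\tau^2$ is the asymptotic variance. If $\uD\to\infty$, every uniformly valid interval of level above $1/2$ has expected length $\Omega(\uD/\sqrt n)$ at some problem with $\tau=1$ (Theorem~\ref{thm:ci}).
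\end{enumerate}

The closest earlier lower bounds are those of \citet{luo}, who show that black-box tests of the expected risk have little power unless the sample is many times larger than $n$. Their hardness result persists under stability, except in a high-stability regime where the fitted model is essentially nonrandom. Our results concern algorithms of this highly stable kind, for which the expected risk is estimable at the root-$n$ rate. They also need no black-box restriction. The statistician may read the code of the algorithm and run it on bootstrap or synthetic data without limit. The algorithm is artificial, however, and Section~\ref{sec:scope} describes what the lower bounds do not cover.

\subsection{Outline of This Article}

Section~\ref{sec:limits} proves the upper bound, states a finite-sample lower bound, and derives the results above from these two. Section~\ref{sec:construct} proves the lower bound and contains the main new ideas. Section~\ref{sec:misc} treats leave-one-out CV and general asymptotically linear statistics.

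\subsection{Notation}

\begin{itemize}
\item $X_0,X_1,\dots$ are i.i.d.\ from $P$, $\D_n=(X_1,\dots,X_n)$, $[n]=\{1,\dots,n\}$, and $X_T=(X_i:i\in T)$.
\item $\nabla_i$ is the difference caused by replacing $X_i$ with an independent copy. We write $\nabla^{(0)}$ for the identity, $\nabla^{(1)}=\nabla_1$ and $\nabla^{(2)}=\nabla_1\nabla_2$.
\item $\|\cdot\|_q$ is the $L_q$-norm, $\TV$ is total variation distance, and $\Phi$ is the standard normal distribution function. The letter $C$ denotes absolute constants.
\end{itemize}

\section{Limits of Variance Estimation with Deterministic Centering}\label{sec:limits}

In this section we define the class of problems and compare what a jackknife achieves on it with what any procedure can achieve.

\subsection{The Basic Setup}

An \emph{algorithm} means a symmetric fitting procedure together with a loss. We write $\ell(x,\D_n)$ for the loss at $x$ of the model fitted to $\D_n$, and assume that it is square integrable. Let $R(\D_n)=\E[\ell(X_0,\D_n)\mid\D_n]$ be the risk and $\mu_n=\E R(\D_n)$ the expected risk. The influence function of CV and the asymptotic variance are
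\[
\varphi_n(x)=\big\{\E\,\ell(x,\D_n)-\mu_n\big\}+n\big\{\E[R(\D_n)\mid X_1=x]-\mu_n\big\},
\qquad \tau_n^2=\E\varphi_n(X_0)^2 .
\]
Stability is measured by
\[
\gamma_1=\|\nabla_1\ell(X_0,\D_n)\|_2,\qquad
\gamma_2=\|\nabla_1\nabla_2\ell(X_0,\D_n)\|_2,\qquad
\rho=\|\nabla_1\nabla_2R(\D_n)\|_2 .
\]
The statistician observes $X_1,\dots,X_N$, where $N=n+a$. Unless stated otherwise, $2\le a\le n$. Our $n$ is the $n_{\rm tr}$ of \citet{lei}, and we often drop it from subscripts.

\begin{definition}[The Stable Class]\label{def:class}
Fix an algorithm, $\epsilon>0$, $\eta\in(0,\infty]$ and $\kappa\ge4$. The class $\cP_n$ consists of the distributions $P$ for which
\[
\tau\ge1,\qquad \gamma_1\le\frac{\epsilon}{\sqrt n},\qquad \gamma_2\le\frac\eta n,\qquad
\rho\le\frac{\epsilon}{n^{3/2}},\qquad \|\varphi\|_4^4\le\kappa\tau^4 .
\]
\end{definition}

In asymptotic statements, $a,\epsilon,\eta,\kappa$ depend on $n$, and we assume
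\begin{equation}\label{eq:regime}
\epsilon\to0,\qquad \kappa=o(n).
\end{equation}
These conditions imply the hypotheses of Theorem~4.7 of \citet{lei}; in particular, $\kappa=o(n)$ gives the Lindeberg condition. The choice $\eta=\infty$ imposes no second-order loss stability.

\subsection{Consistency of the Jackknife}

Let $\hat R$ be the complete CV estimate, that is, the average of $\ell(X_i,X_T)$ over all $T\subset[N]$ of size $n$ and all $i\in[N]\setminus T$. Let $\hat R_{-j}$ be the same average computed without $X_j$. Define
\[
\hat\tau^2=(N-1)\sum_{j=1}^N(\hat R_{-j}-\hat R)^2 .
\]

\begin{proposition}[Jackknife Error]\label{pro:upper}
For every algorithm and every $P$ with $\tau>0$,
\begin{align}
\Big\|\hat R-\mu-\frac1N\sum_{i=1}^N\varphi(X_i)\Big\|_2&\le\gamma_1+n\rho,\label{eq:linear}\\
\|\hat\tau-\tau\|_2&\le\frac{\|\varphi\|_4^2}{\tau\sqrt n}
+4\min\Big\{\frac{n\gamma_1}{\sqrt a},\ \sqrt n\gamma_1+n\gamma_2\Big\}+n^{3/2}\rho .\label{eq:jack}
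\end{align}
\end{proposition}

\begin{proof}
Write the Hoeffding decomposition of the loss as
$\ell(X_0,\D_n)=\mu+\sum_{k\ge1}R_k+\sum_{k\ge0}\xi_k$.
Here $R_k$ collects the components that involve $k$ training points but not $X_0$, and $\xi_k$ those that involve $k$ training points and $X_0$. Counting the components that contain $X_1$, or both $X_1$ and $X_2$, gives
\begin{equation}\label{eq:levels}
\sum_kk\|\xi_k\|_2^2\le\frac{n\gamma_1^2}2,\quad
\sum_kk(k-1)\|\xi_k\|_2^2\le\frac{n^2\gamma_2^2}4,\quad
\sum_kk(k-1)\|R_k\|_2^2\le\frac{n^2\rho^2}4 .
\end{equation}
For $M\ge n+1$, let a bar denote the average over all choices of a training set and a test point among $X_1,\dots,X_M$. The term $\xi_k$ has $\binom nk$ orthogonal components of equal norm, and each averages to the same degenerate $U$-statistic of order $k+1$. The same holds for $R_k$ with order $k$. With $\vartheta=n/(M-1)$, it follows that
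\begin{equation}\label{eq:average}
\|\bar\xi_k\|_2^2\le\frac{\binom nk}{\binom M{k+1}}\|\xi_k\|_2^2\le\frac{k+1}M\vartheta^k\|\xi_k\|_2^2,
\qquad \|\bar R_k\|_2^2\le\Big(\frac nM\Big)^k\|R_k\|_2^2 .
\end{equation}
Complete CV on $M$ points equals $\mu+M^{-1}\sum_{i\le M}\varphi(X_i)+\zeta_M$, where
$\zeta_M=\sum_{k\ge1}\bar\xi_k+\sum_{k\ge2}\bar R_k$.
Taking $M=N$ in \eqref{eq:average} and using \eqref{eq:levels} proves \eqref{eq:linear}.

Now take $M=N-1$. The estimate $\hat\tau$ is the sample standard deviation of the numbers $-M\hat R_{-j}$. Up to a common shift, the $j$th number is $\varphi(X_j)$ minus $M$ times the remainder computed without $X_j$. Let $\tilde\tau$ be the sample standard deviation of the $\varphi(X_j)$. The sample standard deviation is a seminorm, so exchangeability gives
\[
\|\hat\tau-\tilde\tau\|_2\le\frac M{\sqrt2}\|\nabla_1\zeta_M\|_2 .
\]
Also $\|\tilde\tau-\tau\|_2\le\|\tilde\tau^2-\tau^2\|_2/\tau\le\|\varphi\|_4^2/(\tau\sqrt N)$.

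A symmetric function $U$ of $M$ points with pure Hoeffding order $k$ satisfies $\|\nabla_1U\|_2^2=(2k/M)\|U\|_2^2$, and different orders remain orthogonal after applying $\nabla_1$. Hence
\begin{align}
\frac{M^2}2\Big\|\nabla_1\sum_{k\ge2}\bar R_k\Big\|_2^2
&\le\sum_{k\ge2}Mk\Big(\frac nM\Big)^k\|R_k\|_2^2\le\frac{n^3\rho^2}4,\label{eq:Rpart}\\
\frac{M^2}2\Big\|\nabla_1\sum_{k\ge1}\bar\xi_k\Big\|_2^2
&\le4\sum_{k\ge1}k^2\vartheta^k\|\xi_k\|_2^2 .\label{eq:xipart}
\end{align}
Since $\vartheta\le1$, the right side of \eqref{eq:xipart} is at most $2n\gamma_1^2+n^2\gamma_2^2$. It is also at most $12n^2\gamma_1^2/a$, because $k\vartheta^k\le6n/a$. For $a=2$ this last inequality follows from $k\le n$, and for $a\ge3$ from $k\vartheta^k\le(1-\vartheta)^{-1}=(N-2)/(a-2)$. The triangle inequality now gives \eqref{eq:jack}.
\end{proof}

Under \eqref{eq:regime}, two consequences hold uniformly over algorithms and over $\cP_n$:
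\begin{equation}\label{eq:uniform}
\|\hat\tau-\tau\|_2\le4\Delta+o(1)\,\tau,\qquad
\sup_t\Big|\P\Big(\frac{\sqrt N(\hat R-\mu)}{\tau}\le t\Big)-\Phi(t)\Big|\to0 .
\end{equation}
The second uses \eqref{eq:linear} and the Berry--Esseen theorem, with $\E|\varphi/\tau|^3\le\sqrt\kappa$.

\subsection{The Consistency Threshold}

Our main result says that a training influence of size $\uD$ can be concealed from every procedure. It holds at every sample size.

\begin{theorem}[An Undetectable Training Influence]\label{thm:lower}
There are a standard Borel space $\X_0$ and an algorithm $\ell^*$ on $\X_0^{\mathbb N}$, which at training size $n$ reads only the $n$th coordinate of each observation, with the following property. For every $\delta\in(0,1)$ there is $c_\delta>0$ such that, for all $2\le a\le n$, $\epsilon>0$, $\eta\in(0,\infty]$ and $\kappa\ge4$, there are random distributions $P_0,P_1$ with values in $\cP_n$ that satisfy:
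\begin{enumerate}
\item[(a)] under $P_0$, the risk $R(\D_n)$ is constant and $\tau=1$;
\item[(b)] under $P_1$, we have $\rho=0$ and $\tau^2\ge1+c_\delta^2\,\uD^2$;
\item[(c)] the two mixture laws of the sample satisfy $\TV(\E P_0^{\otimes N},\E P_1^{\otimes N})\le\delta$.
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec:construct}. We first derive its consequences.

\begin{theorem}[Consistency Threshold]\label{thm:threshold}
Assume \eqref{eq:regime}.
\begin{enumerate}
\item[(a)] If $\Delta\to0$, then $\|\hat\tau/\tau-1\|_2\to0$ uniformly over algorithms and over $\cP_n$.
\item[(b)] Suppose $\uD\not\to0$ and the algorithm is $\ell^*$. For every sequence of possibly randomized estimators $\check\tau_n(X_1,\dots,X_{n+a})$, there is a single $P\in\bigcap_{n\ge2}\cP_n$ under which $\check\tau_n/\tau_n$ does not converge to $1$ in probability.
\end{enumerate}
In particular, if $a=O(\kappa)$, then ratio-consistent estimation is possible for all algorithms if and only if $\Delta\to0$.
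\end{theorem}

\begin{proof}
Part (a) follows from \eqref{eq:uniform} and $\tau\ge1$.

For part (b), apply Theorem~\ref{thm:lower} with $\delta=1/2$. Independently for each $n\ge2$, draw a fair bit $b_n$ and then the random distribution $P_{b_n}$ for that $n$. Keep its $n$th marginal, and let $P$ be the product of these marginals, with an arbitrary first factor. Then $P\in\cP_n$ for all $n\ge2$.

Consider a subsequence on which $\uD$ is bounded away from zero. There is $t>0$ such that, along this subsequence, thresholding $\check\tau_n$ recovers $b_n$ whenever $|\check\tau_n/\tau_n-1|\le t$. The coordinates of the sample other than the $n$th are jointly independent of $b_n$ and the $n$th coordinates, so they act as external randomization. By Theorem~\ref{thm:lower}(c), every guess of $b_n$ is wrong with probability at least $1/4$. Thus $\P_P(|\check\tau_n/\tau_n-1|>t)$ has average at least $1/4$ over the random $P$, along the subsequence. By dominated convergence, it cannot tend to zero for every $P$.
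\end{proof}

\begin{remark}[How many auxiliary observations?]\label{rem:clt}
By \eqref{eq:jack}, under the conditions of the CLT with $\kappa=o(n)$ and either part of Assumption~4.8 of \citet{lei}, no auxiliary data are needed once a fold has two points. Without that assumption the answer changes sharply. Given any $a=o(n)$, take $\eta=\infty$, $\kappa=\max(4,a)$ and $\epsilon=\sqrt{a/n}$. Given any $a=o(n/\log^4n)$, take $\eta=\infty$, $\kappa=4$ and $\epsilon=\sqrt{a/n}\,\log^2n$. In both cases the conditions of the CLT hold and Theorem~\ref{thm:threshold}(b) applies. The second case shows that the assumption cannot be removed from Lei's Theorem~4.9, whichever estimator is used.
\end{remark}

\subsection{Length of Confidence Intervals}

An interval need not be based on a variance estimate. The next result shows that avoiding one does not remove the difficulty. Call a sequence of intervals $\hat I$ \emph{valid} if $\liminf_n\inf_{P\in\cP_n}\P_P(\mu\in\hat I)\ge1-\beta$.

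\begin{theorem}[Interval Length]\label{thm:ci}
Assume \eqref{eq:regime} and fix $\beta\in(0,1/2)$.
\begin{enumerate}
\item[(a)] For every algorithm, the interval $\hat R\pm\Phi^{-1}(1-\beta/4)(\hat\tau+8\Delta/\beta)/\sqrt N$ is valid. For large $n$, its expected length is at most $C_\beta(\tau+\Delta)/\sqrt n$ throughout $\cP_n$.
\item[(b)] Suppose $\uD\to\infty$ and the algorithm is $\ell^*$. For every valid $\hat I$ and all large $n$, some $P\in\cP_n$ with $\tau=1$ and constant risk satisfies $\E_P|\hat I|\ge\uD/(C_\beta\sqrt n)$.
\end{enumerate}
Here $C_\beta$ depends only on $\beta$.
\end{theorem}

\begin{proof}
By \eqref{eq:uniform} and Markov's inequality, $\hat\tau+8\Delta/\beta\ge(1-o(1))\tau$ with probability at least $1-\beta/2$. The normal approximation in \eqref{eq:uniform} then gives validity, and the first bound in \eqref{eq:uniform} gives the length.

For part (b), apply Theorem~\ref{thm:lower} with $\delta=(1-2\beta)/4$. Let $\P_b$ denote probability over both $P_b$ and the sample. Put $r=\delta c_\delta\uD/\sqrt N$, and let $\mathcal A$ be the observable event that $\hat I$ contains a point at distance at least $r$ from $\hat R$.

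Under $\P_1$ we have $\tau\ge c_\delta\uD$, so \eqref{eq:uniform} gives $\P_1(|\hat R-\mu|<r)\le\delta+o(1)$. Hence $\P_1(\mathcal A)\ge1-\beta-\delta-o(1)$, and therefore $\P_0(\mathcal A)\ge1-\beta-2\delta-o(1)$.

Under $\P_0$ we have $\tau=1$, while $r\sqrt N\to\infty$. So $\mu\in\hat I$ and $|\hat R-\mu|\le r/2$ hold together with probability at least $1-\beta-o(1)$. When $\mathcal A$ also holds, $|\hat I|\ge r/2$. Thus $\P_0(|\hat I|\ge r/2)\ge2\delta-o(1)$, and the claim follows.
\end{proof}

For example, take $a=2$, $\kappa=4$, $\eta=\infty$ and $\epsilon=n^{-1/4}$. At every problem with $\tau=1$, the CV error is asymptotically normal and of order $n^{-1/2}$. Yet the best worst-case length of a valid interval over these problems has order $n^{-1/4}$.

\subsection{Bibliographic Notes}

Complete CV is a $U$-statistic. \citet{fuchs} use this to estimate its variance without bias when the sample is more than about twice the training size. The analysis of the jackknife through Hoeffding components goes back to \citet{efron}, and \citet{oconnell} use these components to give an exact identity for the variance of CV. Proposition~\ref{pro:upper} is a finite-sample variant of Lei's Theorem~4.9, and the two sufficient conditions are his. Our contribution is the converse.

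\citet{nachum} and \citet{du} study the worst-case error of CV without stability assumptions. Their lower bounds concern the CV estimate and error bars built from it. Ours concern arbitrary functions of the sample, for problems on which CV itself behaves well.

\section{Construction of the Hard Problems}\label{sec:construct}

In this section we prove Theorem~\ref{thm:lower} in three steps. First we build decoys that have small variance but imitate a linear statistic on all subsamples. Next we place the decoys in the loss in such a way that they contribute nothing to the risk. Finally we encode the resulting problems so that the sample reveals only the held-out losses.

\subsection{Loss Tables}

A \emph{finite problem} consists of a law $Q$ on finitely many independent bits with rational success probabilities, and a real function $\ell(x,\D_n)$ of such bit strings that is symmetric in $\D_n$. Its \emph{table} is the random array
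\[
\big(\ell(X_i,X_T):\ T\subset[N],\ |T|=n,\ i\in[N]\setminus T\big),
\]
where $X_1,\dots,X_N$ are i.i.d.\ from $Q$. For a \emph{random} finite problem, we first draw the problem and then the data. The symbol $\E$ averages over both, whereas $\gamma_1,\gamma_2,\rho,\varphi,\tau$ refer to the realized problem.

To \emph{add} random problems, draw them independently, give them disjoint sets of bits, and add their losses. The table of the sum is then a sum of independent tables. Let $\dd(\ell,\ell')$ be the total variation distance between the laws of the two tables modulo constant arrays. This distance satisfies the triangle inequality. It does not increase when the same random problem is added to both arguments, or when both are multiplied by the same number.

\subsection{Imitating a Linear Statistic}

For $A\ge1$ put $p_A=A/(a+A)$, and let $p=p_1=1/(a+1)$. For a bit $z$, write $Y(\D_n)=\sum_{i\le n}z(X_i)$ for its count in the training set. Given $m>0$, define the random linear statistic
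\begin{equation}\label{eq:L}
L(\D_n)=-\sum_{l=1}^Ws_lY_l(\D_n),\qquad W\sim{\rm Poisson}(m),
\end{equation}
where each term has its own Bernoulli$(p)$ bit $z_l$ and its own fair sign $s_l$. The number $W$ and the signs are parameters of the problem. The variance of $L$ is typically of order $mn/a$.

The decoys are \emph{hinges} $s(u-Y(\D_n))_+$. Passing to a subsample can only lower a count. So if the count in the full sample is at most $u$, the hinge is linear on every subsample and looks like a term of $L$. On the other hand, if its bit has success probability $p_A$ with $A>1$, a count as low as those in $L$ is a rare event. Given that event, the count is usually just below $u$, and the value of the hinge is small. The hinges whose counts are slightly above $u$ could expose the imitation, and we deal with them by matching moments in $A$.

\begin{lemma}[Decoys]\label{lem:decoy}
For every $m>0$ and integer $J\ge1$, there are random finite problems $F_0,F_1$, not depending on the test point, such that
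\begin{align}
\dd(F_0,\,F_1+L)^2&\le mJ^22^{-J},\label{eq:decoy-tv}\\
\E(\nabla^{(k)}F_b)^2&\le CmJ^4a^{-k},\qquad b\in\{0,1\},\ k\in\{0,1,2\}.\label{eq:decoy-mom}
\end{align}
\end{lemma}

\begin{proof}
\textbf{The weights.} For $i\in[J]$ let $t_i=i^2/J^2$. The Lagrange weights for evaluation at zero are $\pi_i=\prod_{l\in[J]\setminus\{i\}}l^2/(l^2-i^2)$. Thus $\sum_i\pi_if(t_i)=f(0)$ for every polynomial $f$ of degree less than $J$, and
\[
|\pi_i|=\frac{2(J!)^2}{(J-i)!\,(J+i)!}\le2 .
\]
Put $A_i=1+t_i\in(1,2]$ and $\sigma_i=\pi_it_i/A_i$, so that $|\sigma_i|\le1$. Taking $f=1$ and $f(t)=t(1+t)^{j-1}$ gives
\begin{equation}\label{eq:match}
\sum_i\sigma_i\frac{A_i}{A_i-1}=1,\qquad\sum_i\sigma_iA_i^j=0\quad(1\le j<J).
\end{equation}
On $\{A_1,\dots,A_J,8\}$, define weights by $\omega_0(A_i)=(\sigma_i)_+$, $\omega_1(A_i)=(-\sigma_i)_+$ and $\omega_0(8)=\omega_1(8)=1$. Since $\sum_{l\ge1}l^2A^{-l}=A(A+1)/(A-1)^3$, we have
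\begin{equation}\label{eq:cost}
\sum_A\omega_b(A)\sum_{l\ge1}l^2A^{-l}\le1+6\sum_it_i^{-2}\le8J^4 .
\end{equation}

\textbf{The construction.} Independently for each such $A$ and each integer $u\ge0$, take a Poisson number of hinges with threshold $u$, with mean
\[
\nu_b(A,u)=m\,\omega_b(A)A^{-u}\Big(\frac{a+A}{a+1}\Big)^N .
\]
Each has its own Bernoulli$(p_A)$ bit and its own fair sign. There are finitely many hinges almost surely, because $A>1$. Let $F_b$ be their sum.

For $B\subset[r]$, let $q_{A,r}(B)=p_A^{|B|}(1-p_A)^{r-|B|}$ be the probability that a Bernoulli$(p_A)$ bit equals one exactly on the subset $B$ of $r$ observations. Direct substitution gives
\begin{equation}\label{eq:tilt}
\nu_b(A,u)\,q_{A,r}(B)=m\,\omega_b(A)A^{|B|-u}\Big(\frac{a+A}{a+1}\Big)^{N-r}q_{1,r}(B).
\end{equation}

\textbf{Comparing the tables.} Suppose the bit of a hinge equals one exactly on $B\subset[N]$. Define its \emph{trace} to be $(s,B,j)$, where $j=(|B|-u)_+$. Modulo a constant, its value at the training set $T$ is
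\[
s\,(|B\setminus T|-j)_+ .
\]
A term of $L$ has the same form with $j=0$, and we give it the trace $(s,B,0)$. Each of the two tables, modulo constants, is therefore the same function of the numbers of terms with each trace.

By Poisson thinning and \eqref{eq:tilt} with $r=N$, these numbers are independent Poisson variables. For $0\le j\le|B|$, their means are $\frac m2q_{1,N}(B)v_j^0$ for $F_0$ and $\frac m2q_{1,N}(B)v_j^1$ for $F_1+L$, where
\[
v_0^b=b+\sum_A\omega_b(A)\frac A{A-1},\qquad
v_j^b=\sum_A\omega_b(A)A^j\quad(j\ge1).
\]
By \eqref{eq:match}, $v_j^0=v_j^1$ for $0\le j<J$. For $j\ge J$, we have $|v_j^0-v_j^1|\le J2^j$, and both numbers are at least $8^j$. For vectors of independent Poisson variables with means $\lambda$ and $\lambda'$, the Hellinger bound is $\TV^2\le\sum_i(\sqrt{\lambda_i}-\sqrt{\lambda'_i})^2$. Summing over $s$ and $B$, we obtain
\[
\dd(F_0,F_1+L)^2\le m\sum_{j\ge J}\frac{J^24^j}{4\cdot8^j}\le mJ^22^{-J}.
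\]

\textbf{The moments.} Consider one hinge, and let $Y'$ be its count among $X_{k+1},\dots,X_n$. Its $k$th difference has absolute value at most $2^k(u-Y')_+$. The difference vanishes unless all $k$ perturbed bits change. That event is independent of $Y'$ and has probability at most $(16/a)^k$. The random signs remove the cross terms between hinges, so
\[
\E(\nabla^{(k)}F_b)^2\le Ca^{-k}\sum_{A,u}\ \sum_{B\subset[n-k]}\nu_b(A,u)\,q_{A,n-k}(B)\,(u-|B|)_+^2 .
\]
Apply \eqref{eq:tilt} with $r=n-k$, and note that $\{(a+A)/(a+1)\}^{a+k}\le(1+7/a)^{2a}\le e^{14}$. Summing over $l=u-|B|$ and using \eqref{eq:cost} proves \eqref{eq:decoy-mom}.
\end{proof}

\subsection{Removing the Decoys from the Risk}

The decoys are nonlinear, so adding them directly to the loss could violate second-order risk stability. We instead multiply each copy by a factor that has mean zero over the test point. This factor differs from one only on a rare type of observation, and the copy is switched off when that type occurs in the training set. If the type is absent from the whole sample, the factor cannot be seen.

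\begin{lemma}[Masking]\label{lem:mask}
Let $F$ be a random finite problem that does not depend on the test point, with $\E(\nabla^{(k)}F)^2\le Va^{-k}$ for $k=0,1,2$. For every $\Lambda>0$, there is a random finite problem $G$ such that:
\begin{enumerate}
\item[(a)] for every realization, $G(X_0,\D_n)$ has conditional mean zero given $\D_n$, and also given $X_0$;
\item[(b)] $\E(\nabla^{(k)}G)^2\le C\Lambda Va^{1-k}$ for $k=1,2$;
\item[(c)] $\dd(G,\,G+F)\le\Lambda^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a new Bernoulli$(p)$ bit $z$ and put $Z(\D_n)=\prod_{i\le n}(1-z(X_i))$. Consider
\begin{equation}\label{eq:gate}
\Big(1-\frac{z(x)}p\Big)\Big\{Z(\D_n)F(\D_n)-\E_{\D_n}[Z(\D_n)F(\D_n)]\Big\},
\end{equation}
where the inner expectation holds the parameters of $F$ fixed. Let $G$ be the sum of a Poisson number of independent copies of \eqref{eq:gate}, with mean $\Lambda(1-p)^{-N}$. Each factor of \eqref{eq:gate} is centered, which proves (a).

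For (b), note that
\[
\E(1-z(X_0)/p)^2=a,\qquad
\E(\nabla^{(j)}Z)^2=(2p)^j(1-p)^n\le(2/a)^j(1-p)^n\quad(j=0,1,2).
\]
By the product rule, $\nabla^{(k)}(ZF)$ is a sum of $2^k$ terms. Each is a difference of $Z$ of some order $j$ times a difference of $F$ of order $k-j$, possibly evaluated at perturbed samples. The two factors use different bits and are independent. Hence $\E(\nabla^{(k)}(ZF))^2\le C(1-p)^nVa^{-k}$. The copies of \eqref{eq:gate} are independent and centered, so
\[
\E(\nabla^{(k)}G)^2\le C\Lambda(1-p)^{n-N}Va^{1-k}.
\]
Since $(1-p)^{n-N}=(1+1/a)^a\le e$, part (b) follows.

For (c), consider the copies whose bit $z$ vanishes on all $N$ observations. Their number $S$ is Poisson$(\Lambda)$. Modulo constants, their tables are independent copies of the table of $F$. By Poisson thinning, this collection is independent of the remaining copies. Adding $F$ therefore has the same effect as replacing $S$ by $S+1$, and
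\[
\TV(S,S+1)=\tfrac12\E|1-S/\Lambda|\le\Lambda^{-1/2}.\qedhere
\]
\end{proof}

\subsection{From Tables to a Known Algorithm}

So far we have compared tables, whereas the statistician sees the observations and knows the algorithm. We close this gap by letting each observation carry secret shares of the losses in which it takes part. A loss can be reconstructed only from all $n+1$ of its shares.

Define a \emph{query} to be a pair $(v_0,V)$, where $V$ is a finite set of words over $\mathbb N$ of a common positive length, and $v_0\notin V$ is a word of the same length. The set $\mathcal Q$ of queries is countable. Let
\[
\X_0=\mathbb N^{\mathbb N}\times[0,1)^{\mathcal Q}.
\]
A point of $\X_0$ consists of an infinite \emph{name} and one \emph{share} for each query. Let $\psi:\mathbb R\to(0,1)$ be the logistic function, and set $\psi^{-1}(0)=0$.

The fitting procedure stores its unordered training set. The loss $\ell^*(x_0,(x_1,\dots,x_n))$ is zero if two of the $n+1$ names coincide. Otherwise, take the shortest length at which their prefixes are all distinct. These prefixes form a query, with $v_0$ the prefix of the test point. The loss is $\psi^{-1}$ of the sum, modulo one, of the $n+1$ shares for this query. On $\X_0^{\mathbb N}$, we apply this rule to the $n$th coordinates when the training size is $n$. The algorithm $\ell^*$ is measurable and symmetric, and it has no parameters.

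\begin{lemma}[Encoding]\label{lem:encode}
Let $a\ge1$ and $\delta>0$, and let $\ell_0,\ell_1$ be random finite problems. There are random distributions $P_0,P_1$ on $\X_0^{\mathbb N}$ such that:
\begin{enumerate}
\item[(a)] for each realization of $P_b$, there are a realization $(Q,\ell_b)$, a constant $c$, and a map $\alpha$ with $\alpha(X_0)\sim Q$, such that $\ell^*(X_0,\D_n)=\ell_b(\alpha(X_0),(\alpha(X_i))_{i\le n})+c$ almost surely;
\item[(b)] $\TV(\E P_0^{\otimes N},\E P_1^{\otimes N})\le\dd(\ell_0,\ell_1)+\delta$.
\end{enumerate}
\end{lemma}

Part (a) implies that the encoding preserves $\gamma_1,\gamma_2,\rho$, the variance of the risk, and the law of $\varphi$.

\begin{proof}
We construct the $n$th coordinate and fix the others at a common constant.

\textbf{Two reductions.} Couple the two tables so that, with probability $1-\dd(\ell_0,\ell_1)$, they differ by a constant array with random value $\zeta$. Add to each problem an independent constant that is uniform on $[0,t]$. The full tables are then within total variation distance $\dd(\ell_0,\ell_1)+\E\min(1,|\zeta|/t)$, where $\zeta=0$ if the coupling fails. For large $t$, this is at most $\dd(\ell_0,\ell_1)+\delta/3$.

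Next let $H$ be a large factorial. Since $Q$ is rational and has finite support, the probability that $HQ$ is integer valued tends to one along factorials. Choose $H$ so that conditioning both problems on this event costs at most $\delta/3$ in total, and so that $3N^2/H\le\delta/3$.

\textbf{The distribution.} Given $(Q,\ell_b)$, label the letters in $[H]$ by bit strings, uniformly at random subject to their proportions being exactly $Q$. A word or a name inherits the label of its first letter, and this defines $\alpha$. Consider a query $(v_0,V)$ over $[H]$ with $|V|=n$. Its \emph{value} is $\ell_b$ evaluated with the label of $v_0$ as test point and the labels of $V$ as training set. Independently for each such query, assign to its $n+1$ words uniform numbers in $[0,1)$, subject to their sum modulo one being $\psi$ of the value.

These choices determine $P_b$, as follows. Draw a name with i.i.d.\ uniform letters from $[H]$. If one of the words of such a query is a prefix of the name, the corresponding share is the number assigned to that word. All other shares are zero. Independent names are almost surely distinct, so (a) holds.

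\textbf{What the sample reveals.} Let $\mathcal E$ be the event that the $N$ names have distinct first letters. Then $\P(\mathcal E^c)\le N^2/H$. Condition on the problem, on the labels, and on names for which $\mathcal E$ holds.

If some word of a query is not a prefix of any observed name, the observed numbers assigned to its other words are independent and uniform. Otherwise its words identify $n+1$ distinct observations, forming a pair $(i,T)$. The observed numbers are then uniform subject to a sum determined by the $(i,T)$ entry of the table. Different queries are independent. Thus, on $\mathcal E$, the sample is generated from the names and the table by a Markov kernel that does not depend on $b$.

Given $\mathcal E$, the names are independent of the table, because the labeling is uniformly random. Their law does not depend on $b$. Unconditionally the table has the law of the table of $\ell_b$, and conditioning on $\mathcal E$ changes that law by at most $N^2/H$. The distance between the sample laws therefore exceeds that between the tables by at most $3N^2/H$. This proves (b).
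\end{proof}

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\delta_0=\delta/7$, $\Lambda=\delta_0^{-2}$ and $m=4/\delta_0+32a/\kappa$. Let $J$ be the least positive integer with $mJ^22^{-J}\le\delta_0^2$. Then $J\le C_\delta\log(e+a/\kappa)$, where $C_\delta$ depends only on $\delta$. For a small constant $c>0$ depending only on $\delta$, set
\[
\theta=\frac{c\Delta}{J^2},\qquad w=\frac\theta n\sqrt{\frac am}\,.
\]
Take $L,F_0,F_1$ from \eqref{eq:L} and Lemma~\ref{lem:decoy}. Let $G_0,G_1$ be the masks for $F_0,F_1$ given by Lemma~\ref{lem:mask}, with $V=CmJ^4$. Let $h(x)$ be a fair sign carried by each observation. Define
\[
\ell_0=h(x)+w(G_0+G_1),\qquad \ell_1=h(x)+w(G_0+G_1+L).
\]

\textbf{Indistinguishability.} Write $G=G_0+G_1$ and consider the chain
\[
G,\qquad G+F_0,\qquad G+F_1+L,\qquad G+L .
\]
Consecutive members are within $\dd$-distance $\delta_0$. The first and last steps use Lemma~\ref{lem:mask}(c), and the middle step uses \eqref{eq:decoy-tv}. Hence $\dd(\ell_0,\ell_1)\le3\delta_0$.

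\textbf{Stability.} We have $\E(\nabla_1L)^2\le2m/a$ and $\nabla_1\nabla_2L=0$. By Lemma~\ref{lem:mask}(b), both problems satisfy
\[
\E\gamma_1^2\le C\Lambda w^2mJ^4=C\Lambda c^2\frac{\Delta^2a}{n^2},\qquad
\E\gamma_2^2\le\frac{C\Lambda w^2mJ^4}a=C\Lambda c^2\frac{\Delta^2}{n^2}.
\]
By \eqref{eq:Delta}, $\Delta^2a/n^2\le\epsilon^2/n$ and $\Delta\le\eta$. For small enough $c$, Markov's inequality shows that each problem satisfies both $\gamma_1\le\epsilon/\sqrt n$ and $\gamma_2\le\eta/n$ with probability at least $1-\delta_0$.

\textbf{The influence functions.} By Lemma~\ref{lem:mask}(a), the masks contribute neither to the risk nor to $\varphi$. So $\ell_0$ has constant risk and $\varphi=h$, which has variance and kurtosis one. The problem $\ell_1$ has risk $wL$. It therefore has $\rho=0$ and
\[
\varphi=h+g,\qquad g(x)=-nw\sum_{l=1}^Ws_l\,(z_l(x)-p).
\]
By Chebyshev's inequality, $W\ge m/2$ with probability at least $1-\delta_0$. Since $ap(1-p)\ge1/4$, on this event we have
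\[
\tau^2=1+\theta^2\,\frac{W}{m}\,ap(1-p)\ge1+\frac{\theta^2}8 .
\]
The fourth cumulant of $h$ is negative. That of $g$ is at most
\[
(nw)^4Wp(1-p)=\frac{(\var\,g)^2}{Wp(1-p)}\le\frac{8a}m\tau^4\le\frac\kappa4\tau^4 .
\]
As $h$ and $g$ are independent, $\|\varphi\|_4^4\le(3+\kappa/4)\tau^4\le\kappa\tau^4$.

\textbf{Conclusion.} Condition each problem on its stability bounds, and condition $\ell_1$ also on $W\ge m/2$. This increases their distance by at most $3\delta_0$. Apply Lemma~\ref{lem:encode} with $\delta_0$. The resulting distributions lie in $\cP_n$, and their mixture laws are within $7\delta_0=\delta$. Finally, $\theta\ge c\,C_\delta^{-2}\uD$, which gives (b).
\end{proof}

\subsection{Bibliographic Notes}

The proof borrows three general ideas. Matching the moments of two mixing distributions is a standard tool in functional estimation; see \citet{cai} and, for Poisson mixtures, \citet{wu}. The use of many thresholds, each rarely crossed, was suggested by the random polytope of \citet{nazarov} and its role in the testing lower bounds of \citet{chen}. Hiding one object among many similar ones, as in Lemma~\ref{lem:mask}(c), is akin to the privacy blanket of \citet{balle}. In addition, Lemma~\ref{lem:encode} uses classical additive secret sharing \citep{karnin}. It plays the role that the black-box restriction plays in \citet{kim} and \citet{luo}.

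\section{Miscellaneous}\label{sec:misc}

\subsection{Leave-One-Out CV}

The requirement $a\ge2$ in Proposition~\ref{pro:upper} cannot be dropped. Let $a=1$, let $h$ be a fair sign, and consider
\[
\ell_0=h(x),\qquad \ell_1=\Big(1+\frac1n\Big)h(x)+\frac1n\sum_{i=1}^nh(X_i).
\]
Their tables differ by the constant $n^{-1}\sum_{i\le N}h(X_i)$, so $\dd(\ell_0,\ell_1)=0$. A similar cancellation appears in \citet[Section~3]{du}. Both problems have $\gamma_1\le\sqrt2/n$ and $\gamma_2=\rho=0$, but their values of $\tau$ are $1$ and $2+1/n$. By Lemma~\ref{lem:encode}, they have encodings that are arbitrarily hard to distinguish. Thus, for leave-one-out CV under the conditions of Theorem~\ref{thm:threshold}(a), one auxiliary observation suffices, while with none there is no uniformly consistent estimator once $\epsilon\ge\sqrt{2/n}$.

\subsection{Asymptotically Linear Statistics}

\citet{shao} showed that the delete-$d$ jackknife is consistent when $d$ is large relative to the remainder in a linear expansion of the statistic. The decoys give a converse of this kind for all procedures, when the influence function may change with $n$.

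\begin{proposition}\label{pro:linear}
Assume \eqref{eq:regime}. For a symmetric statistic $S_n$, let $\cP_n$ now be the class of distributions under which
\[
S_n(\D_n)=\E S_n+\frac1n\sum_{i=1}^n\phi_n(X_i)+r_n,\qquad \|r_n\|_2\le\frac\epsilon{\sqrt n},
\]
for some centered $\phi_n$ with $\|\phi_n\|_2\ge1$ and $\|\phi_n\|_4^4\le\kappa\|\phi_n\|_2^4$. Then Theorem~\ref{thm:threshold} holds for the estimation of $\tau_n^2=n\var(S_n)$, with $\Delta=\epsilon\sqrt{n/a}$ and with one fixed, known sequence of statistics in place of $\ell^*$.
\end{proposition}

\begin{proof}
Regard $S_n$ as a loss that ignores the test point, and note that $|\tau_n-\|\phi_n\|_2|\le\epsilon$. For the upper bound, apply the first inequality of \eqref{eq:Rpart} to the Hoeffding components of $r_n$, now for all $k\ge1$. Since $k(n/M)^k\le M/(a-1)$, it gives $\|\hat\tau-\tilde\tau\|_2^2\le8n\epsilon^2/a$, where $\tilde\tau$ is the sample standard deviation of the $\phi_n(X_j)$.

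For the lower bound, keep the parameters from the proof of Theorem~\ref{thm:lower} and compare
\[
\frac1n\sum_{i\le n}h(X_i)+wF_0\qquad\text{and}\qquad\frac1n\sum_{i\le n}h(X_i)+w(F_1+L).
\]
These are within $\dd$-distance $\delta_0$. Take $\phi_n=h$ and $\phi_n=h+g$, respectively. The remainders are the centered versions of $wF_b$. By \eqref{eq:decoy-mom}, their mean squares are at most $Cw^2mJ^4=Cc^2\epsilon^2/n$. Use Markov's inequality and condition as before. Lemma~\ref{lem:encode} holds with the same proof when queries have no distinguished word $v_0$, and it then yields a statistic of $n$ points. The proof of Theorem~\ref{thm:threshold}(b) completes the argument, since $\epsilon\to0$.
\end{proof}

\subsection{Choice of $K$ and Scope of the Results}\label{sec:scope}

Increasing $K$ brings the training size closer to the full sample size, and the conditions of the CLT place no limit on $K$. Our results identify a cost that the CLT does not show. Without second-order loss stability or auxiliary data, the quantity $\epsilon\sqrt K$ determines, up to the logarithmic factor in \eqref{eq:Delta}, whether the standard error can be learned in the worst case.

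The lower bounds use the full generality of the conditions in \citet{lei}. The losses are unbounded, their perturb-one differences are small in mean square but heavy-tailed, and different training sizes are unrelated. The last feature explains why there is no conflict with the half-sample estimator of \citet{austern}. We have not determined the threshold for uniformly stable algorithms with bounded loss. We also do not know whether the logarithmic gap for $\kappa=o(a)$ is real.

\end{document}
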